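\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[textwidth=16cm, textheight=24cm, marginratio=1:1]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\inst}{inst}
\newcommand{\K}{\mathbb{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\AQ}{\widetilde{Q}}
\newcommand{\ASR}{\widetilde{SR}}

\title{The Least Unstable Structure Tensors of Modules\\ in Characteristic Zero}
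\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wojtala proved that the $n\times n\times n$ structure tensor of a non-semisimple module of degree $n$ is unstable. We ask how much instability is forced by the support of the module. Over an algebraically closed field of characteristic zero we find the exact minimum for every choice of multiplicities. It is attained only by products of truncated polynomial rings. We also show that if the support spans an affine space of dimension $r-1$, then the asymptotic subrank lies between $r$ and $n-(2-3\cdot 2^{-2/3})(n-r)$, and that the upper bound is attained for all $r\geq n/2$. For modules supported at one point the asymptotic subrank is at most $0.856n+0.242$, while $0.841n$ is achievable. The proofs rest on a sharp inequality for commuting nilpotent matrices.
\end{abstract}

\section{Introduction}

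Many upper bounds on the matrix multiplication exponent $\omega$ are obtained by restricting large powers of one starting tensor $t$. M.~Christandl, P.~Vrana and J.~Zuiddam \cite{CVZ} showed that such a bound is never smaller than twice the irreversibility of $t$. For a tensor of size $n$ and minimal border rank, the irreversibility is governed by how far the asymptotic subrank $\AQ(t)$ falls below $n$.

M.~Bl\"aser and V.~Lysikov \cite{BL} proved that structure tensors of non-semisimple algebras are unstable, and hence have $\AQ(t)<n$. M.~Wojtala \cite{W} did the same for the structure tensor $\sigma_M$ of a non-semisimple module $M$ of degree $n$ over $S=\K[x_1,\ldots,x_{n-1}]$. Both papers give explicit bounds in terms of the powers of the radical. Exact values are known for special families. V.~Strassen \cite{Str} computed the asymptotic subrank of $\K[z]/(z^n)$, which is $(0.8414\ldots+o(1))n$ and also appears in the cap set problem \cite{BCC}. The border subranks of this and several other local algebras are determined in \cite{CGZ}.

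Wojtala's proof goes through the support of $M$. A non-semisimple module is supported at fewer than $n$ points, so some non-zero affine function vanishes on the support, and this one function destabilizes $\sigma_M$. It is natural to ask what happens when many points are missing. \emph{How much instability does the support force, and which module with given multiplicities is the least unstable?} The powers of the radical cannot answer this. There are modules supported at a single point for which no weighting of the radical filtration proves more than $\AQ(\sigma_M)\leq n-O(\sqrt n)$, see Example~\ref{ex-radical}. One also cannot reduce to $\K[z]/(z^n)$ by degeneration, since $\sigma_M$ need not have minimal border rank.

In this paper we answer the question for an algebraically closed field $\K$ of characteristic zero. We measure instability by the quadratic cover number $E(t)$, recalled in Section~\ref{section-definitions}. It satisfies $1/E(t)=3/n+\inst(t)^2$, where $\inst(t)$ is Kempf's measure of instability. So $E(t)\leq n/3$, with equality exactly for semistable tensors, and a larger $E(t)$ means a less unstable tensor. We call $M$ \emph{standard curvilinear} if it is an algebra $\prod_j\K[z]/(z^{d_j})$ on which $1,x_1,\ldots,x_{n-1}$ act as multiplications by the elements of a basis.

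\begin{theorem}\label{thm-extremal}
Let $\K$ be algebraically closed of characteristic zero. Let $M$ be an $S$-module of degree $n$, supported at $s$ points with multiplicities $d_1,\ldots,d_s$. Then
\[E(\sigma_M)\leq\sum_{j=1}^s\frac{d_j(d_j+1)}{2(2d_j+1)},\]
with equality if and only if $M$ is standard curvilinear.
\end{theorem}

For $s=1$ this says $\inst(\sigma_M)^2\geq\frac{n-1}{n(n+1)}$. In contrast, the instability of an arbitrary unstable tensor can be exponentially small in $n$ \cite{FR}. The same method bounds the asymptotic slice rank $\ASR$.

\begin{theorem}\label{thm-subrank}
Let $\K$, $M$ and $s$ be as in Theorem~\ref{thm-extremal}. Let $r$ be the largest number of affinely independent points in the support of $M$, and let $c=2-3\cdot2^{-2/3}=0.1101\ldots$
\begin{enumerate}
\item[(a)] We have
\[r\leq\AQ(\sigma_M)\leq\ASR(\sigma_M)\leq n-c(n-r).\]
The value $\AQ(\sigma_M)=r$ occurs for every $1\leq r\leq n$, and the value $\AQ(\sigma_M)=n-c(n-r)$ occurs for every $n/2\leq r\leq n$.
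\item[(b)] We have $\ASR(\sigma_M)\leq 0.856\,n+0.242\,s$.
\end{enumerate}
\end{theorem}

By (a), the affine span of the support determines the defect $n-\AQ(\sigma_M)$ up to an absolute constant factor, and both constants are optimal. By Strassen's result, the coefficient $0.856$ in (b) is within two percent of the best possible one. No assumption is made on border rank, conciseness or the nilpotency index.

\begin{corollary}\label{cor-main}
Let $\K$ be algebraically closed of characteristic zero.
\begin{enumerate}
\item[(a)] For all sufficiently large $n$, the smallest irreversibility of $\sigma_M$ over modules of degree $n$ supported at one point lies between $1+0.155/\ln n$ and $1+0.174/\ln n$.
\item[(b)] Let $t\in\K^n\otimes\K^n\otimes\K^n$ be concise, $1_{V_1}$-generic and of minimal border rank. If $t$ is not a direct sum of two non-zero tensors, then $\AQ(t)\leq0.856\,n+0.242$.
\end{enumerate}
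\end{corollary}

Commutativity is used mainly through the following inequality, or more precisely through its refinement in Lemma~\ref{lemma-key}. The norm is the Frobenius norm, and the number of matrices is arbitrary.

\begin{theorem}\label{thm-matrices}
Let $X_1,\ldots,X_m$ be commuting nilpotent complex $d\times d$ matrices, $d\geq2$. Then
\[\sum_{i,j}|\tr X_iX_j^*|^2+\frac12\Big\|\sum_i[X_i,X_i^*]\Big\|^2\geq\frac{2}{d-1}\Big(\sum_i\|X_i\|^2\Big)^2.\]
Equality holds for the powers $J,J^2,\ldots,J^{d-1}$ of a nilpotent Jordan block of size $d$.
\end{theorem}

The left-hand side is a squared norm of the moment map for the action of $GL_m\times GL_d$ on tuples of matrices. A lower bound valid on a whole orbit yields a destabilizing filtration, which takes the place of the radical filtration. This passage from moment maps to filtrations goes back to Kempf \cite{Kempf} and Ness \cite{Ness}. We need a version with bounded weights. It is an instance of the duality developed by Hirai \cite{Hirai} and by Sakabe, Do\u{g}an and Walter \cite{SDW}, and we include a short proof. Moment maps on varieties of algebras are studied for instance in \cite{GKM}. Slope filtrations were recently applied to a different problem on commuting matrices in \cite{LSZ}.

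We do not know whether the extremal modules of Theorem~\ref{thm-extremal} are always extremal for the asymptotic subrank as well.

\begin{question}
Does the standard curvilinear module have the largest asymptotic subrank among modules with the same multiplicities? Do Theorems~\ref{thm-extremal} and~\ref{thm-subrank} hold in every characteristic?
\end{question}

\section{Definitions}\label{section-definitions}

Let $S=\K[x_1,\ldots,x_{n-1}]$ and let $S_{\leq1}$ be the $n$-dimensional space of polynomials of degree at most one. Let $M$ be an $S$-module of degree $\dim_\K M=n$. Following \cite{W}, its \emph{structure tensor} $\sigma_M\in S_{\leq1}^*\otimes M^*\otimes M$ is the multiplication map $S_{\leq1}\otimes M\to M$.

The ring $A=S/\Ann(M)$ is a product $A_1\times\cdots\times A_s$ of local rings, one for each point of $\supp M\subset\K^{n-1}$. Accordingly $M=M_1\oplus\cdots\oplus M_s$, and $A_j$ acts faithfully on $M_j$. The \emph{multiplicities} of $M$ are $d_j=\dim_\K M_j$. The map $S_{\leq1}\to A/\rad(A)=\K^s$ evaluates affine functions on the support, so its rank is the number $r$ from Theorem~\ref{thm-subrank}. Note that $\dim_\K A$ can be much larger than $n$.

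Let $t\in V_1\otimes V_2\otimes V_3$ be non-zero. After choosing bases, the \emph{support} of $t$ is the set of triples $(i_1,i_2,i_3)$ with non-zero coefficient. For $\sigma_M$, a triple $(f,e_b,e_a)$ of basis vectors is in the support if $e_a$ \emph{occurs} in $fe_b$, that is, has a non-zero coefficient there.

A \emph{cover} of $t$ is a choice of bases together with real weights $w_k(i)$ such that $w_1(i_1)+w_2(i_2)+w_3(i_3)\geq1$ on the support. The \emph{quadratic cover number} is
\[E(t)=\min\sum_{k,i}w_k(i)^2,\]
the minimum being over all covers. We take this notion from Methawisal \cite[Section 2]{Met}. It is a quadratic analogue of Derksen's $G$-stable rank \cite{Der}.

The \emph{instability} $\inst(t)$ is the largest $h$ for which there are bases and real weights $u_k(i)$ with $\sum_iu_k(i)=0$ for each $k$, with $\sum_{k,i}u_k(i)^2\leq1$, and with $u_1(i_1)+u_2(i_2)+u_3(i_3)\geq h$ on the support. It is positive exactly when $t$ is unstable. If all $V_k$ have dimension $n$, then $1/E(t)=3/n+\inst(t)^2$ \cite[Section 2]{Met}.

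We write $\AQ(t)$, $\ASR(t)$ and $\widetilde R(t)$ for the asymptotic subrank, slice rank and rank. The \emph{irreversibility} of $t$ is $\log\widetilde R(t)/\log\AQ(t)$. We use the standard facts that $\AQ\leq\ASR$ and that $\AQ$ is superadditive under direct sums. Strassen \cite{Str} proved that
\begin{equation}\label{eq-strassen}
\AQ\big(\K[z]/(z^d)\big)=\min_{0<\xi\leq1}\xi^{-(d-1)/3}(1+\xi+\cdots+\xi^{d-1}).
\end{equation}
For $d=2$ this equals $2-c$. After division by $d$ it decreases to $0.8414\ldots$ as $d$ grows \cite{BCC}.

A \emph{multiplicative cover} of $t$ is a choice of bases together with positive weights $y_k(i)$ such that $y_1(i_1)y_2(i_2)y_3(i_3)\geq1$ on the support. The next lemma is the usual counting argument of the slice rank method, compare \cite{Str,BCC}.

\begin{lemma}\label{lemma-slice}
For a multiplicative cover of $t$ put $Z_k=\sum_iy_k(i)$. Then
\[\ASR(t)\leq(Z_1Z_2Z_3)^{1/3}\leq\tfrac13(Z_1+Z_2+Z_3).\]
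\end{lemma}
\begin{proof}
Multiply the $y_k$ by constants with product one, so that all $Z_k$ become $Z=(Z_1Z_2Z_3)^{1/3}$. Products of weights form a multiplicative cover of $t^{\otimes N}$. Every triple in the support of $t^{\otimes N}$ contains a basis vector of weight at least one, and each factor has at most $Z^N$ such vectors. So $t^{\otimes N}$ is a sum of at most $3Z^N$ slices.
\end{proof}

\begin{example}\label{ex-radical}
Let $n$ be large, $q=\lceil\sqrt n\rceil$ and $\ell=n-2q$. Choose linearly independent $2q\times2q$ matrices $Y_1,\ldots,Y_{n-1}$ which vanish outside the upper right $q\times q$ block. Let $x_i$ act on $M=\K[z]/(z^\ell)\oplus\K^{2q}$ as $z^i\oplus Y_i$. This module is supported at the origin.

Split $\sigma_M$ into blocks according to the powers of $\rad(A)$, as in \cite{W}. Since $\rad(A)^2$ kills $\K^{2q}$, the variables are independent modulo $\rad(A)^2$. So the block of degree one in $S_{\leq1}$ has dimension $n-1$. The blocks $(1,j,j+1)$ are non-zero for $0\leq j\leq\ell-2$. By the Cauchy--Schwarz inequality, every multiplicative cover that is constant on blocks has $Z_1Z_2Z_3\geq(n-1)(\ell-1)^2$. Thus these blocks give no bound better than $n-O(\sqrt n)$.
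\end{example}

\begin{example}
Nilpotency without commutativity is not enough. The tensor whose slices are the identity and the matrix units in positions $(i,i+1)$, $1\leq i<n$, restricts to a diagonal tensor of size $n-1$.
\end{example}

\section{The Least Unstable Structure Tensors of Modules}\label{section-main}

In this section $\K=\CC$. Other fields are treated in Section~\ref{section-zero}. We first derive the corollary from Theorem~\ref{thm-subrank}.

\begin{proof}[Proof of Corollary~\ref{cor-main}]
(a) The tensor $\sigma_M$ has an identity slice, so $\widetilde R(\sigma_M)\geq n$. The lower bound now follows from Theorem~\ref{thm-subrank}(b), since $-\ln0.856>0.155$. The algebra $\K[z]/(z^n)$ has border rank $n$ and asymptotic subrank at least $0.841n$. This gives the upper bound, since $-\ln0.841<0.174$.

(b) By \cite[proof of Corollary 2]{W} we have $t\simeq\sigma_M$ for some $M$. For a concise $1_{V_1}$-generic tensor of minimal border rank, the image of $S_{\leq1}$ in $\End(M)$ is closed under multiplication \cite[Section 2]{LM}. So $S_{\leq1}\to A$ is bijective, and $t$ is the direct sum of the tensors $A_j\otimes M_j\to M_j$. Hence $s=1$ and Theorem~\ref{thm-subrank}(b) applies.
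\end{proof}

Both main theorems will follow from one statement about local modules.

\begin{proposition}\label{prop-weights}
Let $M$ be a complex vector space of dimension $d$ and let $A\subseteq\End(M)$ be a commutative local unital subalgebra. There are bases $X_1,\ldots,X_m$ of $\rad(A)$ and $e_1,\ldots,e_d$ of $M$, and numbers $\alpha_i\in[0,1]$, $\beta_a\in[-\frac12,\frac12]$, such that
\begin{equation}\label{eq-support}
\alpha_i+\beta_a-\beta_b\geq1\quad\text{whenever $e_a$ occurs in $X_ie_b$,}
\end{equation}
and
\begin{equation}\label{eq-norm}
\sum_i\alpha_i^2+2\sum_a\beta_a^2\leq\frac{d-1}{2}.
\end{equation}
If $d\geq2$ and $X^{d-1}=0$ for all $X\in\rad(A)$, then \eqref{eq-norm} can be made strict.
\end{proposition}

We prove it after three lemmas. Let $X_1,\ldots,X_m$ be commuting nilpotent complex $d\times d$ matrices, $d\geq2$. We write $\langle X,Y\rangle=\tr XY^*$ and
\[B=\sum_iX_i^*X_i,\qquad C=\sum_iX_iX_i^*,\qquad\mu=\tr B=\tr C.\]
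Put $\kappa=\binom d2$ if some linear combination $X$ of the $X_i$ has $X^{d-1}\neq0$, and $\kappa=\binom d2-1$ otherwise.

\begin{lemma}\label{lemma-key}
For every real $\theta$ we have
\[\sum_{i,j}|\langle X_i,X_j\rangle|^2\geq2\tr(BC)+2\theta\mu-\kappa\theta^2.\]
\end{lemma}
\begin{proof}
After a unitary change of basis all $X_i$ are strictly upper triangular. Define
\[G(a,b;a',b')=\sum_iX_i(a,b)\overline{X_i(a',b')}.\]
Expanding both sides shows that $\sum_{i,j}|\langle X_i,X_j\rangle|^2$ is the sum of $|G|^2$ over all quadruples. Since the matrices commute,
\[\tr(BC)=\sum_{i,j}\|X_iX_j\|^2=\sum_{i,j}\langle X_iX_j,X_jX_i\rangle=\sum_{a,b,a',b'}G(a,b;a',b')\,\overline{G(a,a';b,b')}.\]
The non-zero terms on the right have indices in
\[\Pi=\{(a,b,a',b') : a<b<b',\ a<a'<b'\}.\]
This set is preserved by exchanging $b$ and $a'$. So the Cauchy--Schwarz inequality gives $\tr(BC)\leq\sum_\Pi|G|^2$.

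Exchanging the pairs $(a,b)$ and $(a',b')$ preserves $|G|$. It maps $\Pi$, where $a<a'$, onto a set where $a>a'$. The quadruples with $(a,b)=(a',b')$ lie in neither set. Therefore
\[\sum|G|^2\geq2\tr(BC)+\sum_{a<b}G(a,b;a,b)^2.\]
The numbers $G(a,b;a,b)$ are non-negative and have sum $\mu$. At most $\kappa$ of them are non-zero. Indeed, if all $G(a,a+1;a,a+1)$ are non-zero, then a general linear combination $X$ has no zero on its superdiagonal, so $X^{d-1}\neq0$. It remains to apply $y^2\geq2\theta y-\theta^2$ to the non-zero ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-matrices}]
We have $\sum_i[X_i,X_i^*]=C-B$ and
\[2\tr(BC)+\tfrac12\|C-B\|^2=\tfrac12\|B+C\|^2\geq2\mu^2/d.\]
Apply Lemma~\ref{lemma-key} with $\theta=\mu/\binom d2$ and use $\kappa\leq\binom d2$. The left-hand side of the theorem is then at least $2\mu^2/d+\mu^2/\binom d2=2\mu^2/(d-1)$.

The powers $J^u$ are pairwise orthogonal with $\|J^u\|^2=d-u$, and for them $C-B$ is diagonal with entries $d-1,d-3,\ldots,1-d$. Both sides equal $d^2(d-1)/2$.
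\end{proof}

Now put
\[\gamma=\frac{(d-1)^2}{2d}+\frac{\kappa}{d^2},\qquad W=\Big\{(\alpha,\beta)\in\RR^m\times\RR^d : \sum_i\alpha_i^2+2\sum_a\beta_a^2\leq\gamma,\ |\beta_a|\leq\tfrac12\text{ for all }a\Big\}.\]
Then $0<\gamma\leq(d-1)/2$, with equality only if $\kappa=\binom d2$. The set $W$ is compact and convex. It is invariant under negation and under permutations within each of the two groups of coordinates.

\begin{lemma}\label{lemma-step}
Suppose that $\mu>0$, that the $X_i$ are pairwise orthogonal with $\|X_i\|^2=\lambda_i$, and that $C-B$ is diagonal with entries $\delta_a$. Then there is $(\alpha,\beta)\in W$ with
\[\sum_i\alpha_i\lambda_i+\sum_a\beta_a\delta_a\geq\mu.\]
\end{lemma}
\begin{proof}
Let $\alpha_i=\lambda_i$ and let $\beta_a$ be the point of $[-\frac12,\frac12]$ nearest to $\delta_a/2$. The statement of the lemma does not change when all $X_i$ are multiplied by one positive number. As this number goes from $0$ to $\infty$, the sum $\sum\lambda_i^2+2\sum\beta_a^2$ goes continuously from $0$ to $\infty$. So we may assume
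\begin{equation}\label{eq-scale}
\sum_i\lambda_i^2+2\sum_a\beta_a^2=\gamma.
\end{equation}

Let $R_a$ be the diagonal entries of $B+C$. Their sum is $2\mu$, and $R_a\geq|\delta_a|$ because $B$ and $C$ are positive semidefinite. Moreover
\[2\tr(BC)=\tfrac12\big(\|B+C\|^2-\|C-B\|^2\big)\geq\tfrac12\sum_a(R_a^2-\delta_a^2).\]
With $\rho=(d-1)/d$, we claim that
\[\tfrac12(R_a^2-\delta_a^2)+2\beta_a\delta_a-2\beta_a^2\geq\rho R_a-\tfrac12\rho^2.\]
If $|\delta_a|\leq1$, the left-hand side is $R_a^2/2$ and the claim is clear. If $|\delta_a|>1$, the left-hand side is at least $(R_a-|\delta_a|)+|\delta_a|-\frac12=R_a-\frac12$. This exceeds the right-hand side by $(1-\rho)(R_a-\frac{1+\rho}2)$, which is positive.

We sum the claim over $a$ and use Lemma~\ref{lemma-key} with $\theta=1/d$. This gives
\[\sum_i\lambda_i^2+\sum_a(2\beta_a\delta_a-2\beta_a^2)\geq2\rho\mu-\frac{d\rho^2}2+\frac{2\mu}d-\frac\kappa{d^2}=2\mu-\gamma.\]
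Adding \eqref{eq-scale} and dividing by two finishes the proof.
\end{proof}

The group $\Gamma=GL_m\times GL_d$ acts on the space $U=\CC^m\otimes\End(\CC^d)$ of tuples, by linear combinations and by conjugation. A pair $H$ of Hermitian matrices lies in the Lie algebra of $\Gamma$ and acts on $U$ as a self-adjoint operator. If $H$ is diagonal with entries $(\alpha,\beta)$, it multiplies the coordinate $X_i(a,b)$ by $\alpha_i+\beta_a-\beta_b$. Let $\mathcal W$ be the compact set of all $H$ whose eigenvalues form a point of $W$.

\begin{lemma}\label{lemma-duality}
Let $0\neq v\in U$. Suppose that for each $u\in\Gamma v$ there is $H\in\mathcal W$ with $\langle Hu,u\rangle\geq\|u\|^2$. Then there is $H\in\mathcal W$ such that $v$ is a sum of eigenvectors of $H$ with eigenvalues at least one.
\end{lemma}
\begin{proof}
We may assume $\|v\|=1$. For $T\geq0$ let $\Gamma_T$ be the set of $g\in\Gamma$ for which the logarithms of the singular values form a point of $TW$. By Horn's inequalities \cite[Chapter 9]{MOA}, the vector of logarithms of singular values of a product is majorized by the sum of the sorted vectors of the factors. So it lies in the convex hull of the permutations of this sum. Since $W$ is convex and invariant under permutations, $\Gamma_\varepsilon\Gamma_T\subseteq\Gamma_{T+\varepsilon}$.

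By the polar decomposition and $W=-W$,
\[\psi(T):=\min_{g\in\Gamma_T}\ln\|gv\|=\min_{H\in\mathcal W}\ln\|e^{-TH}v\|.\]
The second formula shows that $\psi$ is continuous, and $\psi(0)=0$. Let $g$ attain the first minimum, and choose $H$ for $u=gv$ as in the hypothesis. Then
\[\psi(T+\varepsilon)\leq\ln\|e^{-\varepsilon H}u\|\leq\psi(T)-\varepsilon+O(\varepsilon^2)\qquad(\varepsilon\to0^+).\]
The upper right derivative of $\psi$ is thus at most $-1$ everywhere, so $\psi(T)\leq-T$.

Choose $H_T\in\mathcal W$ with $\ln\|e^{-TH_T}v\|\leq-T$. The function $\tau\mapsto\ln\|e^{-\tau H_T}v\|$ is convex and vanishes at zero, so it is at most $-\tau$ on $[0,T]$. A limit point $H$ of the $H_T$ as $T\to\infty$ therefore satisfies $\|e^{-\tau H}v\|\leq e^{-\tau}$ for all $\tau\geq0$. This excludes a component of $v$ with eigenvalue less than one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-weights}]
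If $\rad(A)=0$, take $\beta=0$. Otherwise $d\geq2$, and we let $v\in U$ be a basis of $\rad(A)$. Each $u\in\Gamma v$ is a tuple of commuting nilpotent matrices with the same value of $\kappa$. A unitary element of $GL_m$ makes these matrices orthogonal without changing $B$ and $C$. A unitary element of $GL_d$ then makes $C-B$ diagonal. For such a tuple and a diagonal $H$ we have $\langle Hu,u\rangle=\sum\alpha_i\lambda_i+\sum\beta_a\delta_a$ and $\|u\|^2=\mu$. As $\mathcal W$ is invariant under unitary conjugation, Lemma~\ref{lemma-step} verifies the hypothesis of Lemma~\ref{lemma-duality}.

Diagonalizing the resulting $H$ gives bases and a point $(\alpha,\beta)\in W$ satisfying \eqref{eq-support}. Inequality \eqref{eq-norm} and its strict form follow from the value of $\gamma$.

It remains to arrange $\alpha_i\in[0,1]$. Let $F^\tau$ be the span of the $e_a$ with $\beta_a\geq\tau$. Condition \eqref{eq-support} says that
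\[X_iF^\tau\subseteq F^{\tau+1-\alpha_i}\quad\text{for all $i$ and $\tau$.}\]
Fix the $X_i$, the $\alpha_i$ and the dimensions of all $F^\tau$. The filtrations satisfying these inclusions form a non-empty closed subset of a flag variety. The connected abelian group $1+\rad(A)$ commutes with the $X_i$, so it preserves this subset. By Borel's fixed point theorem, one of these filtrations consists of $A$-submodules.

Take a basis adapted to it, with the same numbers $\beta_a$. Now $\beta_a\geq\beta_b$ whenever $e_a$ occurs in $X_ie_b$. Hence replacing each $\alpha_i$ by the nearest point of $[0,1]$ preserves \eqref{eq-support}, and it does not increase $\alpha_i^2$.
\end{proof}

We return to an $S$-module $M$ of degree $n$ and $A=S/\Ann(M)$. The next lemma transfers weights from $A$ to $S_{\leq1}$.

\begin{lemma}\label{lemma-leading}
Take a basis of $A$ consisting of the units $1_j\in A_j$ and a basis of $\rad(A)$, and give its elements real weights. Then $S_{\leq1}$ has a basis in which each element either maps to zero in $A$ or has a \emph{leading term}, a basis element of the largest weight among those occurring in its image. The leading terms can be chosen distinct, with at most $r$ of them among the $1_j$.
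\end{lemma}
\begin{proof}
Order the basis of $A$ by decreasing weight. Lift a basis in echelon form of the image of $S_{\leq1}$, and add a basis of the kernel. The elements whose leading term is some $1_j$ are still in echelon form modulo $\rad(A)$. So they are linearly independent in the image of $S_{\leq1}$ in $A/\rad(A)$, which has dimension $r$.
\end{proof}

Thus a cover of the multiplication $A\otimes M\to M$ in such a basis gives a cover of $\sigma_M$. Each basis element of $S_{\leq1}$ receives the weight of its leading term, and elements of the kernel may receive any weight. The same holds for multiplicative covers, with positive weights on the kernel.

\begin{proof}[Proof of Theorem~\ref{thm-extremal}]
Denote the claimed bound by $E_0$. Apply Proposition~\ref{prop-weights} to $A_j\subseteq\End(M_j)$, and write $d=d_j$ and $\tau=d/(2d+1)$. Put
\[w_1(1_j)=\tau,\qquad w_1(X_i)=\tau\alpha_i,\qquad w_2(e_b)=\frac{1-\tau}2-\tau\beta_b,\qquad w_3(e_a)=\frac{1-\tau}2+\tau\beta_a.\]
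By \eqref{eq-support} this is a cover of $A_j\otimes M_j\to M_j$. By \eqref{eq-norm} its sum of squares is
\[\tau^2\Big(1+\sum_i\alpha_i^2+2\sum_a\beta_a^2\Big)+\frac{d(1-\tau)^2}2\leq\frac{(d+1)\tau^2+d(1-\tau)^2}2=\frac{d(d+1)}{2(2d+1)}.\]
Combine these covers and apply Lemma~\ref{lemma-leading}, with weight zero on the kernel. The leading terms are distinct, so $E(\sigma_M)\leq E_0$.

Suppose that equality holds. By the last sentence of Proposition~\ref{prop-weights}, each $A_j$ with $d_j\geq2$ contains a nilpotent $X$ with a single Jordan block. The centralizer of $X$ is $\CC[X]$, so $M_j\simeq A_j\simeq\CC[z]/(z^{d_j})$ for all $j$, and $\dim A=n$. For $\CC[z]/(z^d)$ we may use the explicit data
\[X_u=z^u,\quad\alpha_u=1-\frac ud\quad(1\leq u<d),\qquad e_b=z^b,\quad\beta_b=\frac{2b-d+1}{2d}\quad(0\leq b<d).\]
They satisfy \eqref{eq-support}, and they satisfy \eqref{eq-norm} with equality. All basis elements of $A$ now have positive weight. If $S_{\leq1}\to A$ were not bijective, one of them would not be a leading term, and we would get $E(\sigma_M)<E_0$. So $M$ is standard curvilinear.

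Conversely, let $M$ be standard curvilinear. (A computation of $E$ for a truncated polynomial ring also appears in \cite[Example 3.7]{Met}.) Then $\sigma_M$ is isomorphic to
\[t=\sum_j(2d_j+1)^{-1/2}\sum_{i_1+i_2+i_3=d_j-1}v_{j,i_1}\otimes v_{j,i_2}\otimes v_{j,i_3},\]
where the $v_{j,i}$ with $0\leq i<d_j$ are orthonormal. The Gram matrix $P_k$ of the slices of $t$ in direction $k$ is diagonal with entries $(d_j-i)/(2d_j+1)$. Hence $\|t\|^2=\sum_k\|P_k\|^2=E_0$.

Take any cover $w$ of $t$. Order each of its bases by decreasing weight and apply the Gram--Schmidt process, keeping the weights. Each old vector is a combination of new vectors of at least the same weight, so we obtain a cover in orthonormal bases. In these bases
\[E_0=\|t\|^2\leq\sum_{i_1,i_2,i_3}|t_{i_1i_2i_3}|^2\sum_kw_k(i_k)=\sum_{k,i}w_k(i)P_k(i,i)\leq\Big(\sum_{k,i}w_k(i)^2\Big)^{1/2}E_0^{1/2},\]
since $\|P_k\|$ is unitarily invariant. Thus $E(t)\geq E_0$.
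\end{proof}

For Theorem~\ref{thm-subrank} we exponentiate the weights, and here their boundedness matters. Since $\dim A$ may exceed $n$, we count only the part of each weight on $A$ that lies above a fixed level $p=0.35$. We write $y_+=\max(y,0)$.

\begin{proposition}\label{prop-multiplicative}
Let $A\subseteq\End(M)$ and $d$ be as in Proposition~\ref{prop-weights}. The tensor $A\otimes M\to M$ has a multiplicative cover, in bases $X_0=1,X_1,\ldots,X_m$ and $(e_a)$ with $X_i\in\rad(A)$ for $i\geq1$, such that $y_1(X_0)\geq1$ and
\[Z:=pd+\sum_{i=0}^m\big(y_1(X_i)-p\big)_++\sum_a\big(y_2(e_a)+y_3(e_a)\big)\leq3\min\{d-c(d-1),\ 0.856d+0.242\}.\]
\end{proposition}
\begin{proof}
First let $d\leq3$. Choose a basis $e_0,\ldots,e_{d-1}$ in which all elements of $\rad(A)$ strictly raise the index. We claim that $m\leq d-1$ and that the basis of $A$ can be chosen so that $X_u$ raises the index by at least $u$. Only the case $d=3$, $m\geq2$ needs an argument. Two strictly triangular $3\times3$ matrices commute only if their subdiagonals are linearly dependent. So in this case $m=2$ and $\rad(A)$ contains a non-zero matrix with zero subdiagonal, which proves the claim. Put
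\[y_1(X_u)=2^{(d-1)/3-u},\qquad y_2(e_b)=2^{(d-1)/3-b},\qquad y_3(e_a)=2^{a-2(d-1)/3}.\]
The product of these weights is $2^{a-b-u}$, which is at least one on the support. All numbers $2^{(d-1)/3-u}$ with $0\leq u<d$ exceed $p$, so $Z/3$ is at most their sum. For $d=1,2,3$ this sum is $1$, $2-c$ and $7\cdot2^{-4/3}=2.7779\ldots$, respectively. As $3-2c=2.7797\ldots$, both bounds hold.

Now let $d\geq4$. With the data of Proposition~\ref{prop-weights} put
\[y_1(X_0)=1.8,\quad y_1(X_i)=1.8\,e^{1.9(\alpha_i-1)},\quad y_2(e_b)=\frac{e^{-1.9\beta_b}}{\sqrt{1.8}},\quad y_3(e_a)=\frac{e^{1.9\beta_a}}{\sqrt{1.8}}.\]
By \eqref{eq-support} this is a multiplicative cover. We need two estimates:
\begin{align}
1.8\,e^{1.9(\alpha-1)}&\leq0.35+1.45\,\alpha^2&&\text{for }0\leq\alpha\leq1,\label{eq-alpha}\\
\frac2{\sqrt{1.8}}\cosh(1.9\beta)&\leq1.491+2.9\,\beta^2&&\text{for }|\beta|\leq\tfrac12.\label{eq-beta}
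\end{align}
Inequality \eqref{eq-alpha} says that $\varphi(\alpha)=\ln(0.35+1.45\alpha^2)-1.9\alpha$ is at least $\varphi(1)=-1.312\ldots$ on $[0,1]$. The derivative $\varphi'$ has the sign of $-2.755\alpha^2+2.9\alpha-0.665$, whose roots are $0.3375\ldots$ and $0.7150\ldots$ So the minimum is attained at $1$ or at the smaller root, where $\varphi=-1.304\ldots$ This proves \eqref{eq-alpha}.

The left-hand side of \eqref{eq-beta} is a convex function of $\beta^2$, so it suffices to check $\beta=0$ and $\beta=\frac12$. There the inequality reads $1.4907\ldots\leq1.491$ and $2.2155\ldots\leq2.216$.

From these estimates and \eqref{eq-norm} we obtain
\[Z\leq0.35d+1.45+1.491d+1.45\Big(\sum_i\alpha_i^2+2\sum_a\beta_a^2\Big)\leq2.566d+0.725.\]
This is less than $3(0.856d+0.242)$. For $d\geq4$ we also have
\[2.566d+0.725=3.291+2.566(d-1)\leq3+2.669(d-1)\leq3\big(d-c(d-1)\big).\qedhere\]
\end{proof}

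\begin{proof}[Proof of Theorem~\ref{thm-subrank}]
Apply Proposition~\ref{prop-multiplicative} to each $A_j\subseteq\End(M_j)$, and call the resulting sums $Z^{(j)}$. Combine the covers and apply Lemma~\ref{lemma-leading}, with weight $p$ on the kernel. Each of the $n$ weights $y$ on $S_{\leq1}$ is at most $p+(y-p)_+$. At least $s-r$ of the units $1_j$ are not leading terms, and each of them contributes at least $1-p=0.65$ to its $Z^{(j)}$. Therefore
\[Z_1+Z_2+Z_3\leq\sum_jZ^{(j)}-0.65(s-r).\]
Lemma~\ref{lemma-slice} now gives (b). Since $0.65>3c$, it also gives
\[\ASR(\sigma_M)\leq n-c(n-s)-c(s-r)=n-c(n-r).\]

For the lower bound, number the support so that its first $r$ points are affinely independent. Choose $f_1,\ldots,f_r\in S_{\leq1}$ such that $f_i$ is one at the $i$-th of these points and zero at the others. Choose non-zero $v_j\in M_j$ killed by $\rad(A_j)$. Then $f_jv_j=v_j$, and $f_iv_j=0$ for distinct $i,j\leq r$. So $\sigma_M$ restricts to a diagonal tensor of size $r$.

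If $M$ is semisimple, then the first flattening of $\sigma_M$ has rank $r$, so $\AQ(\sigma_M)=r$. Semisimple modules exist for every $1\leq r\leq n$. For $r\geq n/2$ take the standard curvilinear module with $n-r$ points of multiplicity two and $2r-n$ points of multiplicity one. Its $r$ points are affinely independent, because $S_{\leq1}\to A$ is onto. By \eqref{eq-strassen} and superadditivity,
\[\AQ(\sigma_M)\geq(n-r)(2-c)+(2r-n)=n-c(n-r).\qedhere\]
\end{proof}

\section{Characteristic zero}\label{section-zero}

Hermitian forms were needed to construct covers and to bound them from below. The conclusions depend only on supports of tensors, so they carry over to other fields.

\begin{proposition}
Theorems~\ref{thm-extremal} and~\ref{thm-subrank} and Corollary~\ref{cor-main} hold over every algebraically closed field $\K$ of characteristic zero.
\end{proposition}
\begin{proof}
Write the action of the variables on $M$ by matrices, and let $\mathbb L\subseteq\K$ be the algebraic closure of the field generated by their entries. The field $\mathbb L$ embeds into $\CC$, so the same matrices define modules over $\mathbb L$ and over $\CC$. The three modules have the same multiplicities and the same $r$. Being standard curvilinear means that $S_{\leq1}\to A$ is bijective and that each $\rad(A_j)$ with $d_j\geq2$ contains an element $X$ with $X^{d_j-1}\neq0$. This also holds for all three modules or for none.

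Fix $\Phi\subseteq\{1,\ldots,n\}^3$. The existence of bases in which the support of $\sigma_M$ lies in $\Phi$ is the solvability of a system of polynomial equations over $\mathbb L$. By the Nullstellensatz it is the same over $\mathbb L$, $\K$ and $\CC$. Hence the same systems of weights occur in covers, and in multiplicative covers, over the three fields. This transfers Theorem~\ref{thm-extremal} and, by Lemma~\ref{lemma-slice}, the upper bounds of Theorem~\ref{thm-subrank}. The remaining parts of Theorem~\ref{thm-subrank} and the derivation of Corollary~\ref{cor-main} did not use the complex numbers.
\end{proof}

\begin{remark}
For fixed $n$ there are finitely many sets $\Phi$, so the statements about covers are first-order sentences about the field. Hence Theorems~\ref{thm-extremal} and~\ref{thm-subrank} also hold over algebraically closed fields whose characteristic is sufficiently large in terms of $n$. This argument gives no information about small characteristic.
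\end{remark}

\begin{thebibliography}{99}

\bibitem{BL} M.~Bl\"aser, V.~Lysikov, \emph{Slice rank of block tensors and irreversibility of structure tensors of algebras}, MFCS 2020, LIPIcs 170, 17:1--17:15.

\bibitem{BCC} J.~Blasiak, T.~Church, H.~Cohn, J.~A.~Grochow, E.~Naslund, W.~F.~Sawin, C.~Umans, \emph{On cap sets and the group-theoretic approach to matrix multiplication}, Discrete Analysis 2017:3.

\bibitem{CGZ} C.-Y.~Chang, F.~Gesmundo, J.~Zuiddam, \emph{Border subrank of higher order tensors and algebras}, arXiv:2604.19872.

\bibitem{CVZ} M.~Christandl, P.~Vrana, J.~Zuiddam, \emph{Barriers for fast matrix multiplication from irreversibility}, Theory of Computing 17 (2021); arXiv:1812.06952.

\bibitem{Der} H.~Derksen, \emph{The $G$-stable rank for tensors and the cap set problem}, Algebra \& Number Theory 16 (2022).

\bibitem{FR} C.~Franks, P.~Reichenbach, \emph{Barriers for recent methods in geodesic optimization}, CCC 2021, LIPIcs 200.

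\bibitem{GKM} C.~Gorodski, I.~Kashuba, M.~E.~Martin, \emph{A moment map for the variety of Jordan algebras}, arXiv:2301.10806.

\bibitem{Hirai} H.~Hirai, \emph{Generalized gradient flows in Hadamard manifolds and convex optimization on entanglement polytopes}, preprint, 2025.

\bibitem{Kempf} G.~Kempf, \emph{Instability in invariant theory}, Ann. of Math. 108 (1978), 299--316.

\bibitem{LM} J.~M.~Landsberg, M.~Micha{\l}ek, \emph{Abelian tensors}, J. Math. Pures Appl. 108 (2017), 333--371.

\bibitem{LSZ} C.~Luo, X.~Song, Y.~Zeng, \emph{Linear bound for commuting matrix algebra II}, arXiv:2611.11550.

\bibitem{MOA} A.~W.~Marshall, I.~Olkin, B.~C.~Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.

\bibitem{Met} P.~Methawisal, \emph{Linear-size coordinate subtensors for slice rank and partition rank}, arXiv:2612.35562.

\bibitem{Ness} L.~Ness, \emph{A stratification of the null cone via the moment map}, Amer. J. Math. 106 (1984), 1281--1329.

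\bibitem{SDW} K.~Sakabe, M.~L.~Do\u{g}an, M.~Walter, \emph{Strassen's support functionals coincide with the quantum functionals}, arXiv:2601.21553.

\bibitem{Str} V.~Strassen, \emph{Degeneration and complexity of bilinear maps: some asymptotic spectra}, J. Reine Angew. Math. 413 (1991), 127--180.

\bibitem{W} M.~Wojtala, \emph{Irreversibility of structure tensors of modules}, arXiv preprint, October 2021.

\end{thebibliography}

\end{document}
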